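\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Dtr}{D^{ST}_{\mathrm{trace}}}

\title{Pre-Training Quantum Embeddings Without Learning the Source Task:
An Information-Theoretic Minimax Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
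\maketitle

\begin{abstract}
In transfer learning for quantum classifiers, source-task data are used to select an
embedding, and the classifier fitted along the way is thrown away. This paper asks whether
that classifier has to be paid for. Consider $K$ candidate embeddings, pure or mixed and of any
dimension, whose $2$-R\'enyi mutual information with the input is at most $\log_2B$. We
show that the minimax suboptimality of an embedding selected from $N$ examples is
$\min\{1,\sqrt{B/(N\log(1+B/\log K))}\}$, up to universal constants, for all $N$ and all
$B,K\ge2$. Estimating the trace-distance dissimilarity between two tasks has the same rate.
Hence, whenever $\log K=o(B)$, pre-training is strictly cheaper than learning the source
task, and minimizing the training loss is suboptimal. The main tool is a new estimator of
the trace norm of the mean of a random Hermitian matrix. It improves on the plug-in rate by
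a logarithmic factor, without commutativity or rank assumptions, at exponentially high confidence.
\end{abstract}

\section{Introduction}
A quantum classifier for classical data encodes an input $x$ in a density matrix
$\rho_\theta(x)$ and predicts a binary label by measuring it. For a fixed embedding parameter
$\theta$, reference \cite{banchi} showed that a measurement trained on $N$ examples has excess
risk $\mathcal O(\sqrt{B/N})$, where $\log_2B$ bounds the $2$-R\'enyi mutual information (MI)
$I_2(X;R_\theta)$ between input and embedding.

Jose and Simeone \cite{jose} extended this analysis to transfer learning. Their learner
minimizes the source-task training loss jointly over embeddings and measurements, keeps the
embedding, and trains a new measurement on the target task. The resulting bound contains a
dissimilarity between the tasks, and it charges $\sqrt{B/N}$ once for each task.

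In this paper, we ask whether the charge for the source task is necessary. It is the price of
learning a measurement that will never be used. Pre-training needs only the \emph{value} of the
smallest risk that each embedding permits. The same is true of the dissimilarity $\Dtr$ of \cite{jose}.

Our main result is that the minimax number of source examples needed to select an
$\epsilon$-optimal embedding out of $K$, or to estimate $\Dtr$ within $\epsilon$, is of order
\begin{equation}\label{eq:intro}
\frac{B}{\epsilon^2\log(1+B/\log K)}
\end{equation}
for all $\epsilon$ below a universal constant. Combining \cite{banchi} with a union bound gives
$(B+\log K)/\epsilon^2$, and we show that training loss minimization can need order
$B/\epsilon^2$ examples even for $K=2$. When $\log K\le\sqrt B$, the saving in
\eqref{eq:intro} is a factor of order $\log B$, that is, of the order of the MI itself.

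For basis encodings, the minimum risk is determined by an $L_1$ distance between discrete
distributions. A logarithmic gain for estimating this distance is known \cite{valiant,jiao},
and high-confidence bounds for additive properties are given in \cite{hao}. These estimators
work symbol by symbol, which is not possible for non-commuting states. For pure states, the
relevant functional is the kernel trace distance of \cite{castellanos}, where the plug-in
estimator is analyzed. The trace distance between two unknown $n$-dimensional states was
recently estimated optimally from \emph{copies} of the states \cite{chen}, using multiscale
polynomials, rank perturbation and unbiased estimation. That model requires $n^{2-o(1)}$
copies and does not involve the R\'enyi MI. The observation that a risk can be easier to
estimate than to attain was made for linear models in \cite{kong}. We are not aware of earlier
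work establishing \eqref{eq:intro}, or any gain over the plug-in rate in terms of the R\'enyi
MI of a mixed-state embedding.

Several ideas are borrowed. Estimating a smooth surrogate without bias, and proving
optimality with two nearly indistinguishable priors, is the method of
\cite{lepski,cai,wu,jiao}. Our surrogate reads a mean off a spectrum, in the spirit of the
quantum algorithm for scalar means in \cite{kothari}. Its analysis spends one example per
small step of an evolution, as in \cite{lloyd}, and uses an energy argument with random
update times, as in \cite{even}.

Sec.~\ref{sec:problem} formulates the problem, and Sec.~\ref{sec:est} constructs the
estimator. Sec.~\ref{sec:bounds} states matching upper and lower bounds, which are discussed
in Sec.~\ref{sec:example}. Throughout, $C$ denotes a positive universal constant whose value
may change, $\log$ is the natural logarithm, and $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|$
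are the trace, Hilbert--Schmidt and operator norms.

\section{Problem Formulation}\label{sec:problem}
We first recall the classification model of \cite{banchi,jose}, and then isolate the part of
the problem that concerns the source task.

\subsection{Risk and Information of an Embedding}
A task $\cA\in\{\cS,\cT\}$, source or target, is an unknown distribution $p^{\cA}(c,x)$ of a
label $c\in\{0,1\}$ and an input $x$ from a finite set. The learner observes $N^{\cA}$ i.i.d.\
examples, independently for the two tasks. It knows the embeddings $x\mapsto\rho_\theta(x)$,
$\theta\in\Theta$, whose values are density matrices on a finite-dimensional space $\cH$.
Only labelled examples are counted as a resource.

Let $A^{\cA}_\theta=\E_{p^{\cA}}[(-1)^c\rho_\theta(x)]$. The error probability of a
measurement $M=\{M_0,M_1\}$, and its minimum over $M$ \cite{helstrom}, are
\begin{equation}\label{eq:risk}
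\cR^{\cA}_{\theta,M}=\tfrac12-\tfrac12\Tr[(M_0-M_1)A^{\cA}_\theta],\qquad
\cR^{\cA}_\theta=\tfrac12-\tfrac12\|A^{\cA}_\theta\|_1 .
\end{equation}
We assume that the learner knows a number $B^{\cA}\ge1$ such that
\begin{equation}\label{eq:MI}
2^{I_2^{\cA}(X;R_\theta)}=\Bigl(\Tr\sqrt{\E_{p^{\cA}}[\rho_\theta(x)^2]}\Bigr)^2\le B^{\cA}
\quad\text{for all }\theta\in\Theta .
\end{equation}
By Cauchy--Schwarz, the choice $B^{\cA}=\dim\cH\cdot\sup_{\theta,x}\Tr[\rho_\theta(x)^2]$ is always valid.

\subsection{Pre-Training and Task Dissimilarity}
Let $|\Theta|=K$; continuous families are treated in Sec.~\ref{sec:example}. A
\emph{pre-training rule} is any map, possibly randomized, from the source data to a parameter
$\hat\theta$. Its \emph{pre-training gap} is $d^{\cS}(\hat\theta)$, where
$d^{\cA}(\theta)=\cR^{\cA}_\theta-\min_{\theta'}\cR^{\cA}_{\theta'}$.

As in \cite{jose}, the tasks are \emph{$D^{ST}$-dissimilar} if
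$d^{\cT}(\theta)\le d^{\cS}(\theta)+D^{ST}$ for all $\theta$. One valid constant is
\[
\Dtr=2\max_{\theta\in\Theta}|\cR^{\cS}_\theta-\cR^{\cT}_\theta| .
\]
If $\widehat M$ minimizes the target training loss for the embedding $\hat\theta$, the
\emph{transfer excess risk} is
$\Delta\cR^{\cS\to\cT}=\cR^{\cT}_{\hat\theta,\widehat M}-\min_\theta\cR^{\cT}_\theta$.
Our results are expressed through the rate
\begin{equation}\label{eq:rate}
\cE(N,B,\ell)=\min\Biggl\{1,\sqrt{\frac{B}{N\log(1+B/\ell)}}\Biggr\}.
\end{equation}

\section{On the Estimation of the Minimum Expected Risk}\label{sec:est}
In this section we fix one task $p$ and one embedding. For an example $z=(c,x)$, write
\[
Y_z=(-1)^c\rho_\theta(x),\qquad A=\E[Y_z],\qquad\Sigma=\E[Y_z^2].
\]
By \eqref{eq:risk}, the goal is to estimate $\|A\|_1$. We will use only that $Y_z$ is
Hermitian, that $\|Y_z\|_1\le1$, and that $\Tr\sqrt\Sigma\le\sqrt B$.

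\subsection{Preliminaries}
The empirical mean $\widehat A$ of $N$ examples satisfies $\E(\widehat A-A)^2\le\Sigma/N$.
Concavity of $\Tr\sqrt{\cdot}$ and McDiarmid's inequality give the plug-in bound (cf.\ \cite{banchi})
\begin{equation}\label{eq:plugin}
\|\widehat A-A\|_1\le\sqrt{B/N}+\sqrt{2\ell/N}\quad\text{with probability at least }1-e^{-\ell}.
\end{equation}

Fix a real function $h\in C_c^\infty(0,1)$ with $\int h(t)dt=0$ and $\int th(t)dt=-2/\pi$, and
put $\phi(s)=\int_0^1h(t)\cos(ts)dt$. Then $\phi$ is entire, is an even Schwartz function on
the real line, and vanishes at zero. Since $\int_0^\infty(1-\cos ts)s^{-2}ds=\pi t/2$, we have
$\int_0^\infty\phi(s)s^{-2}ds=1$. The trace norm therefore decomposes into scales as
\begin{equation}\label{eq:scales}
\|A\|_1=\int_0^\infty\Tr\phi(A/\eta)\,d\eta .
\end{equation}

Let $f$ be an entire function of the vector $p=(p_z)$, scalar or matrix valued, and let
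$\partial_z=\partial/\partial p_z$. For a data set $\cD=(z_1,\dots,z_m)$ of any size, define
\begin{equation}\label{eq:sharp}
f^\sharp(\cD)=\prod_{j=1}^m\Bigl(1+\frac1N\partial_{z_j}\Bigr)f\,\Big|_{p=0}.
\end{equation}
For i.i.d.\ examples, the mean of \eqref{eq:sharp} is
$\sum_r\binom mrN^{-r}\frac{d^r}{ds^r}f(sp)|_{s=0}$. If $m$ is Poisson with mean $N$, then
$\E\binom mr=N^r/r!$, and Taylor's formula gives $\E f^\sharp(\cD)=f(p)$. The difficulty is to
find a function $f$ close to $\|A\|_1$ for which $f^\sharp$ is stable.

\subsection{Construction of the Estimator}
We use two independent data sets of size $N$, a pilot set $\cD_0$ and a main set $\cD$. Given
a parameter $k\ge1$, let
\begin{equation}\label{eq:params}
\Omega=\sqrt{Nk},\qquad\alpha=\sqrt B/\Omega,\qquad\kappa=N\alpha .
\end{equation}
The accuracy that we aim for is $\alpha$.

At scale $\eta>0$, split $Y_z=Y_z^<+Y_z^>$, where $Y_z^>$ retains the eigenvalues of modulus
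greater than $\kappa\eta$. The small parts are simply averaged over the pilot set. We write
\[
O_\eta=\frac1N\sum_{z\in\cD_0}Y_z^<,\qquad A_\eta=O_\eta+\E[Y_z^>].
\]
To handle the large parts, let $\cH_z$ be the range of $Y_z^>$, let $J_z:\cH_z\to\cH$ be the
inclusion, and define on $\cH_z$ the Hermitian matrix $\Lambda_z=-\Omega^2\eta\,(Y_z^>)^{-1}$.
All of these depend on $\eta$. On $\cH\oplus\bigoplus_z\cH_z$, define the matrix
\begin{equation}\label{eq:G}
G_\eta(p):\ \bigl(y,(u_z)_z\bigr)\mapsto
\Bigl(\eta^{-1}O_\eta y+\Omega\sum_zp_zJ_zu_z,\ \bigl(\Omega J_z^\dagger y+\Lambda_zu_z\bigr)_z\Bigr).
\end{equation}
It is affine in $p$, and its Schur complement onto $\cH$ is $A_\eta/\eta$.

\begin{definition}[Debiased Trace Norm]\label{def:est}
The estimate of $\|A\|_1$ is $F^\sharp(\cD)$, where
\[
F(p)=\int_0^\infty F_\eta(p)\,d\eta,\qquad
F_\eta(p)=\Tr\phi(G_\eta(p))-\sum_z\Tr\phi(\Lambda_z).
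\]
\end{definition}

The function $F$ is entire. Indeed, for $\eta\ge1/\kappa$ the integrand does not depend on $p$
and is $\mathcal O(\eta^{-2})$. For smaller $\eta$, the diagonal blocks of $G_\eta(p)$ are
Hermitian and its other blocks are bounded independently of $\eta$, so that
$e^{\pm itG_\eta(p)}$ is bounded uniformly for $t\in[0,1]$ and $p$ in a compact set.

\subsection{Accuracy of the Estimator}
The error has three parts: the use of the pilot set, the replacement of $A_\eta/\eta$ by
$G_\eta(p)$, and the fluctuation of $F^\sharp$. They are bounded in turn by the following lemmas.

\begin{lemma}\label{lem:pilot}
For $\ell\ge1$, with probability at least $1-e^{-\ell}$ over $\cD_0$,
\[
\Bigl|\int_0^\infty\Tr\phi(A_\eta/\eta)\,d\eta-\|A\|_1\Bigr|\le C\bigl(\alpha+\sqrt{\ell/N}\bigr).
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:pilot}.\end{IEEEproof}

\begin{lemma}\label{lem:approx}
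For every $\cD_0$, we have $\bigl|F(p)-\int_0^\infty\Tr\phi(A_\eta/\eta)d\eta\bigr|\le C\alpha$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:approx}.\end{IEEEproof}

\begin{lemma}\label{lem:conc}
Let $\alpha\le1$ and $1\le\ell\le B$. For every $\cD_0$, with probability at least
$1-2e^{-\ell}$ over $\cD$, we have $|F^\sharp(\cD)-F(p)|\le Ce^k\sqrt{\ell/N}$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:conc}.\end{IEEEproof}

Thus the bias is that of the plug-in bound with $Nk$ examples, while the fluctuations grow by
a factor $e^k$. Balancing the two yields the main technical result.

\begin{theorem}\label{thm:est}
For all $N,B,\ell\ge1$ and every embedding $\rho_\theta$, there is an estimator
$\widetilde\cR_\theta$ using $N$ examples with the following property. For every task with
$I_2(X;R_\theta)\le\log_2B$, with probability at least $1-3e^{-\ell}$,
\[
|\widetilde\cR_\theta-\cR_\theta|\le C\,\cE(N,B,\ell).
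\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:upper}.\end{IEEEproof}

\section{Information-Theoretic Limits of Pre-Training}\label{sec:bounds}
We now apply Theorem~\ref{thm:est} to every candidate embedding, and then show that no other
method does better.

\subsection{Upper Bound on the Pre-Training Gap and Transfer Excess Risk}
\begin{theorem}\label{thm:upper}
Assume \eqref{eq:MI}, let $\delta\in(0,1)$, and put $\ell=\log(6K/\delta)$ and
$\cE^{\cA}=\cE(N^{\cA},B^{\cA},\ell)$. With the estimators of Theorem~\ref{thm:est}, define
\[
\hat\theta=\arg\min_\theta\widetilde\cR^{\cS}_\theta,\qquad
\widetilde D=2\max_\theta|\widetilde\cR^{\cS}_\theta-\widetilde\cR^{\cT}_\theta| .
\]
For $D^{ST}$-dissimilar tasks, each of the following holds with probability at least $1-\delta$:
\begin{align}
d^{\cS}(\hat\theta)&\le C\cE^{\cS},\label{eq:up1}\\
|\widetilde D-\Dtr|&\le C(\cE^{\cS}+\cE^{\cT}),\label{eq:up2}\\
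\Delta\cR^{\cS\to\cT}&\le C\cE^{\cS}+D^{ST}+\sqrt{\frac{B^{\cT}}{N^{\cT}}}
+\sqrt{\frac{2\log(2/\delta)}{N^{\cT}}}.\label{eq:up3}
\end{align}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:upper}.\end{IEEEproof}

\subsection{Lower Bound for Arbitrary Pre-Training Rules}
For integers $n,K\ge2$, consider the family
\begin{equation}\label{eq:family}
x=(x_1,\dots,x_K)\in\{1,\dots,n\}^K,\qquad\rho_\theta(x)=|x_\theta\rangle\langle x_\theta|,
\qquad\theta=1,\dots,K.
\end{equation}
It satisfies \eqref{eq:MI} with $B^{\cA}=n$ for every task.

\begin{theorem}\label{thm:lower}
For the family \eqref{eq:family}, every $N^{\cS}\ge1$ and every pre-training rule, there is a
source task for which, with probability at least $1/5$,
\[
d^{\cS}(\hat\theta)\ge C^{-1}\cE(N^{\cS},n,\log K).
\]
The same lower bound holds for the error of every estimator of $\Dtr$, even when the target
task is known to have a uniform label independent of the input.
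\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

Since $\cE(N,B,a\ell)\le\sqrt a\,\cE(N,B,\ell)$ for $a\ge1$, this matches \eqref{eq:up1} for
every fixed $\delta<1/5$. By symmetry between the tasks, it also matches both terms of
\eqref{eq:up2}. Taking $\cT=\cS$ shows that the source term in \eqref{eq:up3} cannot be
improved by any pre-training rule.

\subsection{Lower Bound for Training Loss Minimization}
The gain cannot be obtained by a sharper analysis of the rule used in \cite{jose}.

\begin{theorem}\label{thm:erm}
For the family \eqref{eq:family} with $K=2$ and $\min\{n,N^{\cS}\}\ge C$, there is a source
task on which the minimizer of the training loss has pre-training gap at least
$\frac18(1+3N^{\cS}/n)^{-1/2}$ with probability at least $0.9$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:erm}.\end{IEEEproof}

\section{Example and Discussion}\label{sec:example}
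Consider a circuit with $q$ output qubits and $P=\mathrm{poly}(q)$ angles, each entering one
Pauli rotation. The other gates may be arbitrary input-dependent channels. Then
$\|\rho_\theta(x)-\rho_{\theta'}(x)\|_1\le\sum_i|\theta_i-\theta'_i|$, so restricting $\theta$
to a grid with $\log K=\mathcal O(P\log(2P/\epsilon))$ costs at most $\epsilon$ in risk. For
$\epsilon\ge2^{-q}$, Theorem~\ref{thm:upper} pre-trains the circuit from
$\mathcal O(2^q/(q\epsilon^2))$ examples, saving a factor of order the number of qubits.

Suppose now that noise or discarded qubits limit the purity of the output to $2^{-q/2}$. Then
we may take $B=2^{q/2}$, and $\mathcal O(2^{q/2}/(q\epsilon^2))$ examples suffice. The average
state can still be maximally mixed. Thus neither the dimension nor the spectrum of the
average state reveals this rate.

For comparison, learning a classifier on one embedding in \eqref{eq:family} is agnostic
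learning in VC dimension $n=B$, which takes order $B/\epsilon^2$ examples
\cite[Thm.~6.8]{shalev}. By \eqref{eq:intro}, pre-training is asymptotically cheaper than this
if and only if $\log K=o(B)$.

The dependence on $K$ may seem to conflict with \cite[Lemma~4.1]{jose}, which bounds the joint
Rademacher complexity of layered circuits by the dimension, at any depth. That lemma needs a
restriction on the depth. The family \eqref{eq:family} with $n=2$ is such a circuit: apply a
Pauli-$Z$ gate in layer $l$ when $x_l=2$, and let $\theta$ choose the layer that is surrounded
by Hadamard gates. For uniform inputs and $K\to\infty$, all loss patterns occur, and the
complexity defined there tends to $\sqrt N/2$. We do not use that lemma.

Our results concern sample complexity only. The rule needs the bound $B$ and examines all $K$
candidates, and we make no claim of computational efficiency.

\appendices
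\section{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}
We use the following standard inequalities for Hermitian matrices $H,H'$ and smooth real $f$:
\begin{align}
|\Tr f(H')-\Tr f(H)|&\le\|f'\|_\infty\|H'-H\|_1,\label{eq:F1}\\
|\Tr f(H')-\Tr f(H)|&\le\rank(H'-H)\textstyle\int|f'|,\label{eq:F2}\\
|\Tr f(H')-\Tr f(H)-\Tr[f'(H)(H'-H)]|&\le\tfrac12\|f''\|_\infty\|H'-H\|_2^2.\label{eq:F3}
\end{align}
They follow, respectively, by differentiating along the segment, by eigenvalue interlacing,
and by expanding in the eigenbases of $H$ and $H'$. We also use the identity
\begin{equation}\label{eq:F4}
\int_0^\infty\Tr\min\{1,H^2/\eta^2\}\,d\eta=2\|H\|_1,
\end{equation}
where the minimum is applied to eigenvalues, and the estimate
\begin{equation}\label{eq:F5}
\|\phi'(H')-\phi'(H)\|_2^2\le C\Tr\min\{1,(H'-H)^2\}.
\end{equation}
To prove \eqref{eq:F5}, let $r(a)=(a-i)^{-1}$. Since $\phi'$ is a Schwartz function, it is
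Lipschitz in the chordal metric, that is, $|\phi'(a')-\phi'(a)|\le C|r(a')-r(a)|$. Expanding in
the two eigenbases gives $\|\phi'(H')-\phi'(H)\|_2\le C\|r(H')-r(H)\|_2$. The singular values
of $r(H')-r(H)=r(H')(H-H')r(H)$ are at most $2$, and at most those of $H'-H$.

\emph{Typical pilot sets.} For a piecewise constant Hermitian path $\Delta=(\Delta_\eta)_{\eta>0}$
that vanishes near zero, put
\[
\cI(\Delta)=\int_0^\infty\!\Tr\phi\Bigl(\frac{A+\Delta_\eta}{\eta}\Bigr)d\eta,\quad
\cL(\Delta)=\int_0^\infty\!\Tr\Bigl[\phi'\Bigl(\frac A\eta\Bigr)\Delta_\eta\Bigr]\frac{d\eta}\eta,\quad
\|\Delta\|_*^2=\int_0^\infty\!\|\Delta_\eta\|_2^2\frac{d\eta}{\eta^2}.
\]
We must bound $|\cI(\Delta)-\|A\|_1|$ for $\Delta_\eta=O_\eta-\E Y_z^<$. This path is the
centered average of $N$ independent copies of the path $Y_z^<$.

Let $g_\tau(a)=\int_\tau^\infty\phi(a/\eta)d\eta$ for $\tau>0$. Then
$|g_\tau'|\le\int_0^\infty|\phi'(s)|ds/s\le C$. Summing over the eigenpairs $(\mu,e)$ of $Y_z$
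with $\mu\ne0$, we obtain
\[
\|Y_z^<\|_*^2=\sum\mu^2\frac{\kappa}{|\mu|}\le\kappa,\qquad
|\cL(Y_z^<)|=\Bigl|\sum\mu\,\langle e,g'_{|\mu|/\kappa}(A)e\rangle\Bigr|\le C.
\]
Hence $\E\|\Delta\|_*^2\le\kappa/N=\alpha$ and $\E\cL(\Delta)^2\le C/N$. By Markov's
inequality, the set $\mathcal G$ of pilot sets with $\|\Delta\|_*^2\le4\alpha$ and
$|\cL(\Delta)|\le C/\sqrt N$ has probability at least $1/2$.

\emph{Perturbing a typical set.} Apply McDiarmid's inequality to the Hamming distance from
$\mathcal G$. With probability at least $1-e^{-\ell}$, the set $\cD_0=(z_j)$ differs from some
$(z_j')\in\mathcal G$ in at most $2\sqrt{N\ell}$ positions. Let $\Delta'$ be the path of
$(z'_j)$, write $\Delta=\Delta'+W$, and put $\gamma=4\sqrt{\ell/N}$. The trace norms of the
jumps of $W$ sum to at most $\gamma$. Moreover,
\[
\pm W_\eta\le\overline W:=\frac1N\sum_{j:\,z_j\ne z_j'}\bigl(|Y_{z_j}|+|Y_{z_j'}|\bigr),
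\qquad\Tr\overline W\le\gamma .
\]
Suppose that $W$ jumps from $W^{(i-1)}$ to $W^{(i)}$ at $\tau_i$, with $W^{(0)}=0$. By
\eqref{eq:scales}, telescoping and \eqref{eq:F1},
\[
|\cI(W)-\|A\|_1|=\Bigl|\sum_i\Tr\bigl[g_{\tau_i}(A+W^{(i)})-g_{\tau_i}(A+W^{(i-1)})\bigr]\Bigr|\le C\gamma .
\]
Weyl's monotonicity principle, applied to $W_\eta$ and to $-W_\eta$, gives
$\Tr\min\{1,W_\eta^2/\eta^2\}\le2\Tr\min\{1,\overline W^2/\eta^2\}$. Thus \eqref{eq:F4} and
\eqref{eq:F5} imply
\[
\int_0^\infty\bigl\|\phi'((A+W_\eta)/\eta)-\phi'(A/\eta)\bigr\|_2^2\,d\eta\le C\gamma .
\]
Finally, apply \eqref{eq:F3} at $H=(A+W_\eta)/\eta$, integrate over $\eta$, and use the last
display with Cauchy--Schwarz. This gives
\[
|\cI(W+\Delta')-\cI(W)|\le|\cL(\Delta')|+C\sqrt\gamma\,\|\Delta'\|_*+C\|\Delta'\|_*^2
\le C(\alpha+\gamma),
\]
which completes the proof.

\section{Proof of Lemma~\ref{lem:approx}}\label{app:approx}
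Fix $\eta$. Let $\Lambda=(A_\eta/\eta)\oplus\bigoplus_z\Lambda_z$. Let $Z$ be the matrix whose
only nonzero blocks are the maps $\Omega\sqrt{p_z}J_z\Lambda_z^{-1}$ from $\cH_z$ to $\cH$. On
$\cH$, we have
\[
ZZ^\dagger=\E[(Y_z^>)^2]/(\Omega\eta)^2\le\Sigma/(\Omega\eta)^2 .
\]
Block multiplication shows that the Hermitian matrix $H=(I+Z)\Lambda(I+Z)^\dagger$ has the same
diagonal blocks as $G_\eta(p)$, and off-diagonal blocks $\Omega\sqrt{p_z}J_z$ and their
adjoints. If all $p_z>0$, rescaling $u_z$ by $\sqrt{p_z}$ turns $G_\eta(p)$ into $H$. By
continuity, $\Tr\phi(G_\eta(p))=\Tr\phi(H)$ for all $p\ge0$. Therefore
\[
F_\eta(p)-\Tr\phi(A_\eta/\eta)=\Tr\phi(H)-\Tr\phi(\Lambda).
\]

Let $\Pi_\eta$ be the spectral projector of $\sqrt\Sigma$ on $(\Omega\eta,\infty)$, and let
$\Pi_\eta^\perp$ be its complement in $\cH$. Integrating one eigenvalue at a time gives
\begin{equation}\label{eq:Pi}
\int_0^\infty\rank\Pi_\eta\,d\eta
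=\int_0^\infty\frac{\Tr[\Pi_\eta^\perp\Sigma]}{(\Omega\eta)^2}\,d\eta
=\frac{\Tr\sqrt\Sigma}{\Omega}\le\alpha .
\end{equation}
Put $Z_0=\Pi_\eta^\perp Z$ and $H_\tau=(I+\tau Z_0)\Lambda(I+\tau Z_0)^\dagger$ for
$\tau\in[0,1]$. Since $\rank(H-H_1)\le2\rank\Pi_\eta$, inequality \eqref{eq:F2} gives
\begin{equation}\label{eq:heavy}
|\Tr\phi(H)-\Tr\phi(H_1)|\le C\rank\Pi_\eta .
\end{equation}

It remains to compare $H_1$ with $H_0=\Lambda$. The point is that the change is of second order
in $Z_0$. As $Z_0^2=0$, we have $\frac d{d\tau}H_\tau=Z_0H_\tau+H_\tau Z_0^\dagger$. With
$\psi(s)=s\phi'(s)$, it follows that
\[
\frac d{d\tau}\Tr\phi(H_\tau)=2\Rea\sum_e\langle Z_0e,\psi(H_\tau)e\rangle,
\]
where $e$ runs over an orthonormal eigenbasis of $\bigoplus_z\Lambda_z$. If $e$ has eigenvalue
$\beta$, then $Z_0^\dagger e=0$ gives $(H_\tau-\beta)e=\tau\beta Z_0e$. Hence
\[
\psi(H_\tau)e=\psi(\beta)e+\tau\psi_\beta(H_\tau)Z_0e,\qquad
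\psi_\beta(s)=\beta\,\frac{\psi(s)-\psi(\beta)}{s-\beta}
=\frac{s\psi(s)-\beta\psi(\beta)}{s-\beta}-\psi(s).
\]
The last expression shows that $|\psi_\beta|\le C$ uniformly in $\beta$. Since
$\langle Z_0e,e\rangle=0$, we conclude that
\begin{equation}\label{eq:light}
|\Tr\phi(H_1)-\Tr\phi(\Lambda)|\le C\|Z_0\|_2^2\le C\Tr[\Pi_\eta^\perp\Sigma]/(\Omega\eta)^2 .
\end{equation}
Adding \eqref{eq:heavy} and \eqref{eq:light}, and integrating with \eqref{eq:Pi}, proves the lemma.

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
The pilot set is fixed throughout. We allow $\cD=(z_1,\dots,z_m)$ to have any size $m$, while
keeping the value of $N$ in \eqref{eq:sharp} and \eqref{eq:params}. We write $\cD_{-j}$ for
$\cD$ with the $j$th example removed.

\subsection{An Energy Inequality}
Fix $\eta$. Let $U_t:\cH\to\cH$ and $V_{z,t}:\cH\to\cH_z$ be the corresponding blocks of
$e^{itG_\eta(p)}$, viewed as functions of $p$.

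\begin{lemma}\label{lem:energy}
For every data set $\cD$, every $t\in(0,1]$ and every unit vector $\xi\in\cH$,
\[
\|U_t^\sharp(\cD)\xi\|^2+\frac1N\sum_{j=1}^m\|V^\sharp_{z_j,t}(\cD_{-j})\xi\|^2\le e^k .
\]
\end{lemma}
\begin{IEEEproof}
Draw independent uniform times $\tau_1,\dots,\tau_m$ in $[0,t]$. In this proof, expectations
refer to these times only. Starting from $y=\xi$ and $u_z=0$, run the evolution generated by
$iG_\eta(0)$,
\[
\dot y=i\eta^{-1}O_\eta y,\qquad\dot u_z=i(\Omega J_z^\dagger y+\Lambda_zu_z).
\]
At time $\tau_j$, apply the matrix $I+i(t/N)\partial_{z_j}G_\eta$. This is the update
$y\leftarrow y+iaJ_{z_j}u_{z_j}$, with $a=\Omega t/N$.

Expand the product of the updates over subsets $\mathcal J\subseteq\{1,\dots,m\}$. By
Duhamel's formula, the term indexed by $\mathcal J$ has expectation
$N^{-|\mathcal J|}\prod_{j\in\mathcal J}\partial_{z_j}e^{itG_\eta}|_{p=0}$. Thus the mean
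propagator is $(e^{itG_\eta})^\sharp(\cD)$. If update $j$ is omitted, it is
$(e^{itG_\eta})^\sharp(\cD_{-j})$.

Let $q_j(s)=\|u_{z_j}(s)\|^2$ along the trajectory that omits update $j$. This trajectory is
independent of $\tau_j$, and it agrees with the full one before $\tau_j$. The function $q_j$ is
absolutely continuous, with $q_j(0)=0$ and
$\dot q_j=2\Omega\Rea\langle J_{z_j}u_{z_j},iy\rangle$, because $\Lambda_{z_j}$ is Hermitian.
Along the full trajectory, $\|y\|^2$ is constant between updates, and at $\tau_j$ it changes by
\[
2a\Rea\langle y,iJ_{z_j}u_{z_j}\rangle+a^2\|u_{z_j}\|^2
=-\frac tN\dot q_j(\tau_j)+a^2q_j(\tau_j).
\]
Put $Q(s)=N^{-1}\sum_j\E q_j(s)$. Averaging over $\tau_j$, which has density $1/t$, and using
$a^2N/t=kt$, we get
\[
\E\|y(s)\|^2+Q(s)=1+kt\int_0^sQ(s')\,ds',\qquad0\le s\le t.
\]
Gr\"onwall's inequality bounds the left side by $e^k$. Jensen's inequality at $s=t$ gives the claim.
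\end{IEEEproof}

\subsection{The Effect of Removing One Example}
Let $\nabla_j=F^\sharp(\cD)-F^\sharp(\cD_{-j})=N^{-1}(\partial_{z_j}F)^\sharp(\cD_{-j})$. The
traces of the powers of $G_\eta(p)$ are polynomials in $p$. By Appendix~\ref{app:approx} they
are real for $p>0$, and hence for all real $p$. So
$\Tr\cos(tG_\eta)=\Rea\Tr e^{itG_\eta}$ for real $p$. Since
$\partial_z\Tr e^{itG_\eta}=it\Omega\Tr[J_zV_{z,t}]$, we obtain
\[
\nabla_j=\frac\Omega N\Rea\int_0^\infty\Tr T_{j,\eta}\,d\eta,\qquad
T_{j,\eta}=i\int_0^1th(t)\,J_{z_j}V^\sharp_{z_j,t}(\cD_{-j})\,dt .
\]
The rank of $T_{j,\eta}$ is at most $\dim\cH_{z_j}$, and
$\int_0^\infty\dim\cH_z\,d\eta=\|Y_z\|_1/\kappa\le1/\kappa$. This is the reason for moving the
small eigenvalues to the pilot set. Write
$\Tr T_{j,\eta}=\Tr[T_{j,\eta}\Pi_\eta]+\Tr[\Pi_\eta^\perp T_{j,\eta}]$, with $\Pi_\eta$ as in
\eqref{eq:Pi}. The inequality $|\Tr T|\le\sqrt{\rank T}\,\|T\|_2$ and Cauchy--Schwarz give both
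\begin{equation}\label{eq:CS}
\nabla_j^2\le\frac k{N\kappa}\int_0^\infty\|T_{j,\eta}\|_2^2\,d\eta
\quad\text{and}\quad
\nabla_j^2\le\frac{2k}{N\kappa}\int_0^\infty
\bigl(\|T_{j,\eta}\Pi_\eta\|_2^2+\|\Pi_\eta^\perp T_{j,\eta}\|_2^2\bigr)d\eta .
\end{equation}
Applying Lemma~\ref{lem:energy} to an orthonormal basis of the range of $\Pi_\eta$, and then
\eqref{eq:Pi}, yields
\begin{equation}\label{eq:b1}
\sum_j\int_0^\infty\|T_{j,\eta}\Pi_\eta\|_2^2\,d\eta\le Ce^kN\alpha=Ce^k\kappa .
\end{equation}

For the other terms, we use the identity
$V_{z,t}=i\Omega\int_0^te^{i(t-s)\Lambda_z}J_z^\dagger U_s\,ds$. It holds for all $p$, so it is
preserved by the linear operation $\sharp$. With $z=z_j$, it gives
\[
T_{j,\eta}=-\Omega\int_0^1J_z\Xi_s(\Lambda_z)J_z^\dagger\,U_s^\sharp(\cD_{-j})\,ds,\qquad
\Xi_s(\beta)=\int_s^1th(t)e^{i(t-s)\beta}dt .
\]
Integration by parts shows that $|\Xi_s(\beta)|\le C\min\{1,1/|\beta|\}$, and
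Lemma~\ref{lem:energy} gives $\|U_s^\sharp(\cD_{-j})\|\le e^{k/2}$. For any projector $\Pi$ on
$\cH$, therefore,
\begin{equation}\label{eq:b2}
\|\Pi T_{j,\eta}\|_2^2\le Ce^k\Omega^2\Tr\bigl[\Pi\min\{1,Y_{z_j}^2/(\Omega^2\eta)^2\}\bigr].
\end{equation}
Define
\[
w(z)=\Omega^2\int_0^\infty\Tr\bigl[\Pi_\eta^\perp\min\{1,Y_z^2/(\Omega^2\eta)^2\}\bigr]d\eta .
\]
Then $0\le w\le2$ by \eqref{eq:F4}, and $\E w\le\alpha$ by \eqref{eq:Pi}. Insert \eqref{eq:b2}
with $\Pi=I$ in the first bound of \eqref{eq:CS}. Insert \eqref{eq:b1}, and \eqref{eq:b2} with
$\Pi=\Pi_\eta^\perp$, in the second. For every data set, this gives
\begin{equation}\label{eq:V}
|\nabla_j|\le b,\qquad
\sum_j\nabla_j^2\le\mathcal V:=b^2\Bigl(\kappa+\sum_jw(z_j)\Bigr),\qquad
b^2=\frac{Cke^k}{N\kappa}.
\end{equation}
With $\sigma^2=b^2\kappa=Cke^k/N$, we have $\E\mathcal V\le\sigma^2(1+m/N)$.

\subsection{Mean and Concentration}
Let $\mu_m$ be the mean of $F^\sharp$ on $m$ i.i.d.\ examples. By exchangeability,
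\[
|\mu_m-\mu_{m-1}|=|\E\nabla_m|\le(\E\mathcal V/m)^{1/2}\le\sigma(m^{-1/2}+N^{-1/2}).
\]
Summing gives $|\mu_m-\mu_N|\le3\sigma|m-N|/\sqrt N$ for all $m\ge0$. The average of $\mu_m$
over a Poisson variable $m$ of mean $N$ is $F(p)$. Hence
\begin{equation}\label{eq:mean}
|\mu_N-F(p)|\le3\sigma .
\end{equation}

Now take $m=N$, put $\zeta=F^\sharp(\cD)-\mu_N$, and let $|\lambda|\le1/(2b)$. Write
$\Ent(f)=\E[f\log f]-\E f\log\E f$. The modified logarithmic Sobolev inequality
\cite[Thm.~6.6]{blm} states that
$\Ent(e^{\lambda\zeta})\le\sum_j\E[e^{\lambda\zeta}(e^{-\lambda\nabla_j}+\lambda\nabla_j-1)]$
for a function $\zeta$ of independent variables, whenever $\zeta-\nabla_j$ does not depend on
the $j$th variable. By \eqref{eq:V} and the duality formula for entropy,
\[
\Ent(e^{\lambda\zeta})\le\lambda^2\E[e^{\lambda\zeta}\mathcal V]
\le\tfrac12\Ent(e^{\lambda\zeta})+\tfrac12\E[e^{\lambda\zeta}]\log\E e^{2\lambda^2\mathcal V}.
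\]
We have $2\lambda^2b^2w\le1$, and $e^s\le1+2s$ on $[0,1]$. Independence thus gives
$\log\E e^{2\lambda^2\mathcal V}\le4\lambda^2\E\mathcal V\le8\lambda^2\sigma^2$, so that
$\Ent(e^{\lambda\zeta})\le8\lambda^2\sigma^2\E e^{\lambda\zeta}$. Herbst's argument yields
$\log\E e^{\lambda\zeta}\le8\lambda^2\sigma^2$. By Chernoff's bound,
$|\zeta|\le C(\sigma\sqrt\ell+b\ell)$ with probability at least $1-2e^{-\ell}$.

Since $\alpha\le1$, we have $\kappa\ge N\alpha^2=B/k\ge\ell/k$, and so
$b\ell\le\sigma\sqrt{k\ell}$. Together with \eqref{eq:mean}, the total error is at most
$Cke^{k/2}\sqrt{\ell/N}\le Ce^k\sqrt{\ell/N}$.

\section{Proof of Theorems~\ref{thm:est} and~\ref{thm:upper}}\label{app:upper}
For Theorem~\ref{thm:est}, clip all estimates of $\|A\|_1$ to $[0,1]$. Note that
$B/\log(1+B/\ell)\ge\ell$. This settles the case $N=1$, and it shows that the plug-in bound
\eqref{eq:plugin} suffices when $\ell>B$.

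Otherwise, split the data into two sets of size $\lfloor N/2\rfloor$. We rename this size $N$,
which affects only constants. Choose
\[
k=1+\tfrac14\log(B/\ell)\ge\tfrac14\log(1+B/\ell),
\]
so that $\min\{1,\alpha\}\le2\cE(N,B,\ell)$. If $\alpha>1$, there is nothing to prove. If
$\alpha\le1$, Lemmas~\ref{lem:pilot}--\ref{lem:conc} bound the error by
$C(\alpha+e^k\sqrt{\ell/N})$ with probability at least $1-3e^{-\ell}$. Finally,
$e^k\sqrt{\ell/N}=e^{2-k}\sqrt{B/N}\le e^2\alpha$.

For Theorem~\ref{thm:upper}, a union bound shows that, for each task,
$\max_\theta|\widetilde\cR^{\cA}_\theta-\cR^{\cA}_\theta|\le C\cE^{\cA}$ with probability at
least $1-\delta/2$. This gives \eqref{eq:up1} and \eqref{eq:up2}. Let $A=A^{\cT}_{\hat\theta}$,
and let $\widehat A$ be its empirical version. Since
$\Tr[(\widehat M_0-\widehat M_1)\widehat A]=\|\widehat A\|_1$, equation \eqref{eq:risk} gives
\[
\Delta\cR^{\cS\to\cT}\le\|\widehat A-A\|_1+d^{\cT}(\hat\theta)
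\le\|\widehat A-A\|_1+d^{\cS}(\hat\theta)+D^{ST}.
\]
The target data are independent of $\hat\theta$, so \eqref{eq:plugin} and \eqref{eq:up1} imply
\eqref{eq:up3}.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Write $N=N^{\cS}$ and $\beta=n/\log K$. In all tasks below, the label is uniform and the
coordinates of $x$ are independent given the label.

\subsection{Reduction to Finding a Planted Coordinate}
Let $Q_0,Q_1$ be distributions with
\begin{equation}\label{eq:chi}
1+\chi^2(Q_1\|Q_0)\le K^{1/10}.
\end{equation}
Let $\PP_0=Q_0^{\otimes K}$, and let $\PP_\theta$ have $Q_1$ in place of $Q_0$ in the
\emph{planted} coordinate $\theta$. For any rule $\hat\theta$, Cauchy--Schwarz gives
\[
\frac1K\sum_\theta\PP_\theta(\hat\theta=\theta)
\le\frac1K\sum_\theta\sqrt{K^{1/10}\,\PP_0(\hat\theta=\theta)}\le K^{-0.45}<0.74 .
\]
Also, $\chi^2(K^{-1}\sum_\theta\PP_\theta\|\PP_0)=\chi^2(Q_1\|Q_0)/K\le0.1$. So every test for
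the presence of a planted coordinate has average error probability at least $0.42$.

We will couple each of these $K+1$ experiments with a random task and $N$ i.i.d.\ examples
from it. Outside an event of probability $0.05$, the coupling will have two properties.
\begin{enumerate}
\item The examples are a fixed randomized function of the outcome of the experiment.
\item For fixed numbers $a_0,a_1$ with $a_1-a_0\ge C^{-1}\cE(N,n,\log K)$, we have
$\|A_\theta^{\cS}\|_1\ge a_1$ if $\theta$ is planted, and $\|A_\theta^{\cS}\|_1\le a_0$ otherwise.
\end{enumerate}
Averaged over the task, the pre-training gap is then at least $(a_1-a_0)/2$ with probability at
least $0.26-0.05>1/5$. Hence the same holds for some task. For the target in the theorem,
$\Dtr=\max_\theta\|A^{\cS}_\theta\|_1$. An estimate with error below $(a_1-a_0)/2$ therefore
decides whether a coordinate is planted, and the second claim follows in the same way.

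\subsection{The Case $\beta\le\beta_0$}
Here $\beta_0$ is a large universal constant, fixed in the next subsection. Let
$x_\theta\in\{1,2\}$ equal $c+1$ with probability $(1+\gamma)/2$ if $\theta$ is planted, and
$1/2$ otherwise, where $\gamma^2=\min\{1,\log K/(10N)\}$. Let $Q_1$ and $Q_0$ be the
corresponding laws of the $N$ indicators of $x_\theta=c+1$. Then
$1+\chi^2(Q_1\|Q_0)=(1+\gamma^2)^N$, so \eqref{eq:chi} holds. Both properties hold with $a_0=0$
and $a_1=\gamma$, since $n/\log(1+\beta)\le C\log K$ in this case.

\subsection{The Case $\beta>\beta_0$}
\emph{Two priors.} Fix an even, smooth function $\nu\ge0$ supported in $[-\frac14,\frac14]$. Let
$g(\xi)=(\int\nu(t)e^{it\xi}dt)^2$, with $\nu$ scaled so that $\int g=1$. Then $g$ is an even
Schwartz density. Its characteristic function $\hat g$ is nonnegative and supported in
$[-\frac12,\frac12]$. Plancherel's theorem gives
\begin{equation}\label{eq:strip}
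\int|g(\xi+iy)|\,d\xi\le e^{y/2},\qquad y\ge0 .
\end{equation}
The functions $\pi_0=g\cdot(1+\frac12\cos)$ and $\pi_1=g\cdot(1-\frac12\cos)$ are even
probability densities. Let $m_0,m_1$ be their first absolute moments. From
$|\xi|=\frac1\pi\int(1-\cos t\xi)t^{-2}dt$, we get
\[
\Gamma:=m_1-m_0=-\int|\xi|g(\xi)\cos\xi\,d\xi=\frac1\pi\int\frac{\hat g(t-1)}{t^2}\,dt>0 .
\]

\emph{The tasks.} With a small universal constant $\gamma_0\in(0,1]$, put
\[
R=\beta^{1/8},\qquad\omega^2=64\log\beta,\qquad
\gamma=\min\bigl\{\gamma_0,\sqrt{n/(4N\omega^2)}\bigr\}.
\]
Independently for each $\theta$, draw $\xi_1,\dots,\xi_n$ i.i.d.\ from $\pi_1$ if $\theta$ is
planted, and from $\pi_0$ otherwise. Replace by zero any $\xi_i$ with $|\xi_i|>R$. Let
$\lambda_i=(\gamma^{-1}+\xi_i)^2/\omega^2$ and $p_\theta(i)=\lambda_i/\sum_{i'}\lambda_{i'}$.
Given $c=0$, the coordinate $x_\theta$ has law $p_\theta$. Given $c=1$, it is uniform.

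The experiment reveals, for each $\theta$, independent Poisson counts with means
$\lambda_1,\dots,\lambda_n$. Thus $Q_s=q_s^{\otimes n}$ for $s\in\{0,1\}$, where $q_s$ is the law
of one count under the prior $\pi_s$.

\emph{Proof of \eqref{eq:chi}.} Let $f_j(\xi)=e^{-a^2}a^{2j}/j!$, where
$a=(\gamma^{-1}+\xi)/\omega$. These functions are entire, and
$\sum_{j\ge0}|f_j(\xi+iy)|=e^{2y^2/\omega^2}$ for real $\xi,y$. Shifting the contour to height
$y=\omega^2/8$ and using \eqref{eq:strip}, we obtain
\[
\sum_j\Bigl|\int g(\xi)e^{i\xi}f_j(\xi)\,d\xi\Bigr|\le e^{-y/2+2y^2/\omega^2}
=e^{-\omega^2/32}=\beta^{-2}.
\]
Taking real parts bounds $\sum_j|q_1(j)-q_0(j)|$ in the absence of truncation. Truncation adds at
most $2\int_{|\xi|>R}g\le CR^{-16}=C\beta^{-2}$. Since $\pi_1\le3\pi_0$, we have
$|q_1-q_0|\le2q_0$, and hence $\chi^2(q_1\|q_0)\le C\beta^{-2}$. Therefore
$1+\chi^2(Q_1\|Q_0)\le e^{Cn/\beta^2}=K^{C/\beta}$, which gives \eqref{eq:chi} for large $\beta_0$.

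\emph{Property 2.} Denote averages over $i$ by a bar, and let $v_i=(1+\gamma\xi_i)^2$. Then
$\|A^{\cS}_\theta\|_1=\frac1{2n}\sum_i|v_i/\bar v-1|$. Replacing $\bar v$ by $1$ changes this by
at most $|\bar v-1|/2$, so
\[
\bigl|\|A^{\cS}_\theta\|_1-\gamma\overline{|\xi|}\bigr|\le\gamma|\bar\xi|+\gamma^2\overline{\xi^2}.
\]
For large $\beta_0$, truncation changes $m_0$ and $m_1$ by at most $\Gamma/20$. By Hoeffding's
inequality, outside an event of probability $6Ke^{-n/(CR^4)}=6K^{1-\sqrt\beta/C}$, every
coordinate satisfies
\[
|\bar\xi|\le\Gamma/20,\qquad\bigl|\overline{|\xi|}-m_s\bigr|\le\Gamma/10,\qquad
\overline{\xi^2}\le C_1:=1+\tfrac32\textstyle\int\xi^2g,
\]
where $\pi_s$ is its prior. Choose $\gamma_0$ so small that $\gamma_0C_1\le\Gamma/10$ and
$\gamma_0\Gamma\le1$. Then $\bar v\ge1/2$ and
$|\|A^{\cS}_\theta\|_1-\gamma m_s|\le\gamma\Gamma/4$. This is Property 2 with
$a_1-a_0=\gamma\Gamma/2\ge C^{-1}\cE(N,n,\log K)$.

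\emph{Property 1.} On the same event,
$\sum_i\lambda_i=n\bar v/(\gamma\omega)^2\ge\max\{2N,n/(2\omega^2)\}$ for every $\theta$. By the
Poisson lower tail bound, all $K$ total counts are at least $N$, except with probability
$Ke^{-n/(16\omega^2)}=K^{1-\beta/(1024\log\beta)}$.

For each $\theta$, list the counted symbols in random order, and pad the list with fresh draws
from $p_\theta$ if it is shorter than $N$. Given the task, its first $N$ entries are i.i.d.\ with
law $p_\theta$. Draw $N$ uniform labels. In example $j$, let $x_\theta$ be the $j$th entry of
list $\theta$ if the label is $0$, and a fresh uniform symbol otherwise. This gives $N$ i.i.d.\
examples, and it uses only the counts when no padding occurs. For large $\beta_0$, the two
exceptional probabilities sum to at most $0.05$.

\section{Proof of Theorem~\ref{thm:erm}}\label{app:erm}
Write $N=N^{\cS}$ and $\mu=(1+3N/n)^{-1/2}$. Let $c$ and $x_1$ be independent and uniform, and
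let $x_2\in\{1,2\}$ equal $c+1$ with probability $(1+\mu/4)/2$. Then $d^{\cS}(1)=\mu/8$. By
\eqref{eq:risk}, minimizing the training loss amounts to maximizing $\|\widehat A_\theta\|_1$.

Each diagonal entry $s$ of $N\widehat A_1$ is a sum of independent symmetric variables with values
in $\{0,\pm1\}$. With $\lambda=N/n$, it has $\E s^2=\lambda$ and $\E s^4\le\lambda+3\lambda^2$.
H\"older's inequality gives
\[
\E|s|\ge(\E s^2)^{3/2}(\E s^4)^{-1/2}\ge\lambda\mu,
\]
so that $\E\|\widehat A_1\|_1\ge\mu$. On the other hand,
$\E\|\widehat A_2\|_1\le\mu/4+\sqrt{2/N}$. Both norms have variance at most $1/N$, by bounded
differences. When $\min\{n,N\}$ is large, so is $\mu\sqrt N=(1/N+3/n)^{-1/2}$. Chebyshev's
inequality then shows that $\theta=1$ is selected with probability at least $0.9$.

\end{document}
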